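\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Ideal minimal residual approximation in tree tensor formats:
polynomial cost for parametric problems and conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $u$ solve a linear equation whose data are short sums of tensor products.
We study the cost of computing a low-rank approximation of $u$ that is
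quasi-optimal in a prescribed norm, with a constant independent of the condition
number $\kappa$. Our main results concern mean-square approximation for equations
with $d$ independent parameters, given a solver for fixed parameter values.
A randomized algorithm attains the error bound of the hierarchical singular value
decomposition of $u$ at the same ranks, up to a factor $1+\varepsilon$ and an
additive term that decreases geometrically. We then construct an explicit quadratic
functional that reproduces the squared error, with the same type of precision,
simultaneously for all tensors of these ranks. In exact arithmetic, the cost is
$\kappa^2$ times a polynomial in the dimension, the ranks, the size of the data,
$1/\varepsilon$ and the logarithm of the tolerance. No decay of singular values is
assumed. Polynomial cost is also obtained for a class of diagonally dominant systems.
Under the randomized strong exponential time hypothesis, the exponent of $\kappa$
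cannot be lowered. For general low-rank operators, no polynomial-time algorithm has
quasi-optimality constant $\kappa^{1-\gamma}$ with $\gamma>0$, unless
$\mathrm{BQP}=\mathrm{BPP}$.
\end{abstract}

\section*{Introduction}

Low-rank methods for an equation $Au=b$ in a tensor space $X$ look for an
approximation of $u$ in a set $\Tc_r$ of tensors with bounded ranks. Their benchmark is
\begin{equation}\label{eq:best}
\sigma_r(u)=\inf_{a\in\Tc_r}\|u-a\|,
\end{equation}
where the norm is chosen according to the purpose of the computation. For a known
tensor, the hierarchical singular value decomposition (SVD) solves \eqref{eq:best} up
to a factor that depends only on the order \cite{Gra}. When only the equation is known,
it is customary to minimize a residual, and the guarantee then deteriorates by the
condition number $\kappa$ of $A$.

Billaud-Friess, Nouy and Zahm \cite{BNZ}, building on \cite{CDW}, proposed to remove
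this loss by means of the \emph{ideal} residual norm, for which the residual of $a$ has
norm $\|u-a\|$. They proved that a perturbed gradient iteration is quasi-optimal if
the Riesz representative of each residual is computed with a sufficiently small relative
precision. In their work this precision is checked heuristically, and the ranks needed
to reach it are not bounded. These ranks can in fact be exponential in the dimension
(Example~\ref{ex:rank}). The underlying question is the following:
\emph{can one approximate $u$ from the equation as well as if $u$ were known, at a cost
governed by the target ranks?}

Two lines of later work are closest to this question. The deterministic solvers of
\cite{BD,BS,BCD} have certified errors and near-optimal ranks. Their complexity
estimates rest on the decay of the singular values of $u$, including at accuracies finer
than the target. At a fixed threshold the conditioning enters the error bound
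\cite[Lemma~4.1]{BS}. The algorithms of \cite{Nouy,HNP} estimate principal subspaces
from point evaluations, going from the leaves of a dimension tree to its root. The
quasi-optimality bound in \cite[Theorem~3.3]{HNP} grows exponentially with the depth of
the tree, and it assumes that the empirical subspaces are near-optimal. We also mention
the combination of projections and point evaluations in \cite{DS}, and the randomized
error estimators of \cite{SZ}, which rely on the approximation of dual problems.

In this paper, we show that the answer depends on the structure of the operator.
Consider first a parametric equation $A(\xi)u(\xi)=b(\xi)$ with $d$ independent
parameters, separated data and known uniform stability bounds. Errors are measured in
the mean-square norm, and we assume that the equation can be solved at any given $\xi$.
Our main results are the following.
\begin{enumerate}
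\item After $k$ iterations, a randomized algorithm returns $u^k\in\Tc_r$ such that, with
high probability,
\[
\|u-u^k\|^2\le(1+\varepsilon)(2d-1)\,\sigma_r(u)^2+2^{-k}\|u\|^2
\]
(Theorem~\ref{th:svd}). The constant $2d-1$ is that of the hierarchical SVD. Up to a
logarithm, an iteration uses $O(d^2\varepsilon^{-2}(N+\kappa^2\bar r))$ solves, where $N$
is the number of scalar coefficients of the format and $\bar r$ is the sum of the ranks.
\item With $\kappa^2$ times polynomially many operations, one computes a low-rank tensor
$z$ and a number $c$ such that, with high probability,
\[
\bigl|\,\|z-a\|^2+c-\|u-a\|^2\bigr|\le\varepsilon\|u-a\|^2+2^{-k}\|u\|^2
\qquad\text{for all }a\in\Tc_r
\]
(Theorem~\ref{th:ideal}). The ideal residual norm thus becomes explicit on the whole of
$\Tc_r$, and any quasi-optimal method for known tensors applies to the unknown solution.
\item Under the randomized strong exponential time hypothesis, the factor $\kappa^2$ in
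the running time cannot be replaced by $\kappa^{2-\gamma}$, $\gamma>0$
(Theorem~\ref{th:seth}).
\item The error bounds in 1 and 2 are also attained at polynomial cost for certain
diagonally dominant systems, which include discretizations of high-dimensional
advection-diffusion equations (Theorem~\ref{th:walk}). For general low-rank operators
they are out of reach unless $\mathrm{BQP}=\mathrm{BPP}$: even a quasi-optimality constant
$\kappa^{1-\gamma}$ is then impossible in polynomial time (Theorem~\ref{th:bqp}).
\end{enumerate}
The upper bounds count exact real operations and exact solves, as specified in
Section~\ref{sec:model}.

The idea is to use the residual as a \emph{probability density}. The residual of a
low-rank iterate is a low-rank tensor, so its squared norm can be sampled exactly. For a
parametric equation it is also comparable to the error at every point. Sampling therefore
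finds the error even when it is concentrated on an exponentially small set, and a solve
at each sampled point removes the bias due to the operator. In this way $\kappa$ moves
from the error bound to the variance. We combine this observation with several known
techniques: the sweep of \cite{Gra,Nouy,HNP}, the sampling densities of \cite{CM},
squared-norm and adaptive sampling of matrices \cite{FKV,DRVW}, and sequential control
variates \cite{GM}. Other borrowed arguments are credited where they are used.

The paper is organized as follows. Sections~\ref{sec:frame} and~\ref{sec:tensors}
describe the problems and the tensor formats. Section~\ref{sec:sampling} constructs
estimators for the error. Section~\ref{sec:svd} analyzes the iteration at fixed ranks,
and Section~\ref{sec:ideal} constructs the ideal residual norm. Section~\ref{sec:walk}
treats diagonally dominant problems, and Section~\ref{sec:lower} contains the lower
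bounds.

\section{Functional framework for parametric problems}\label{sec:frame}

\subsection{Notations}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a probability measure on
$\Xi=\Xi_1\times\dots\times\Xi_d$, and let $V$ and $W$ be real separable Hilbert spaces.
We set $X=L^2(\mu;V)$, with norm $\|\cdot\|$ and inner product
$\langle\cdot,\cdot\rangle$. For $I\subset D=\{1,\dots,d\}$, we write $\xi=(x,y)$ with
$x=(\xi_j)_{j\in I}$, and $\mu_I=\bigotimes_{j\in I}\mu_j$. Then
\[
X=L^2(\mu_I)\otimes Y_I,\qquad Y_I=L^2(\mu_{D\setminus I};V),\qquad Y_D=V.
\]
Euclidean and Hilbert--Schmidt norms are denoted by $|\cdot|$. Densities are taken with
respect to $\mu$ or its marginals. The variance of a random element of a Hilbert space
is its mean squared distance to its expectation.

\subsection{Weakly coercive parametric problems}
Let $u(\xi)=A(\xi)^{-1}b(\xi)$, where the $A(\xi):V\to W'$ are isomorphisms and
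\begin{equation}\label{eq:stab}
\alpha\|v\|_V\le\|A(\xi)v\|_{W'}\le\beta\|v\|_V\qquad(v\in V,\ \xi\in\Xi).
\end{equation}
The bounds $0<\alpha\le\beta$ are known, and $\kappa=\beta/\alpha$. The data are given in
the separated form
\begin{equation}\label{eq:sep}
A(\xi)=\sum_{i=1}^R A_i\prod_{j=1}^d a_{ij}(\xi_j),\qquad
b(\xi)=\sum_{i=1}^R b_i\prod_{j=1}^d b_{ij}(\xi_j),
\end{equation}
with bounded operators $A_i$, vectors $b_i\in W'$, bounded functions $a_{ij}$ and square
integrable functions $b_{ij}$. No symmetry is required.

The space $V$ may be a Sobolev space or a discretization space. In the latter case any
Hilbert norm may be prescribed on it, such as the weighted norms used in \cite{BNZ} for
quantities of interest. This choice affects our bounds only through $\kappa$, which may
then depend on the weights and on the mesh.

\section{Approximation in tree-based tensor subsets}\label{sec:tensors}

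\subsection{Ranks and nested subspaces}
We refer to \cite{Hac} for the basic facts on tensor formats. Let
$S_j\subset L^2(\mu_j)$ have dimension $n_j\le n$, and let $S_I=\bigotimes_{j\in I}S_j$.
Let $T$ be a binary dimension tree with root $D$ and leaves $\{1\},\dots,\{d\}$. It has
$\nu=2d-1$ nodes. The children of an interior node $I$ are denoted by $I'$ and $I''$.
Each $w\in X$ defines a Hilbert--Schmidt operator $\Mc_I(w):Y_I\to L^2(\mu_I)$. For
positive integers $r=(r_I)_{I\in T}$, we set
\[
\Tc_r=\{a\in S_D\otimes V:\ \rank\Mc_I(a)\le r_I\text{ for all }I\in T\}.
\]
Tensor trains correspond to a linear tree. Let $m_{\{j\}}=n_j$, and $m_I=r_{I'}r_{I''}$
for interior nodes. Without loss of generality, the target ranks satisfy $r_I\le m_I$.
We write
\[
N=\sum_{I\in T}r_Im_I,\qquad \bar r=\sum_{I\in T}r_I .
\]
An element of $\Tc_r$ is stored as $N$ real numbers and $r_D$ vectors of $V$.

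Subspaces $(U_I)_{I\in T}$ are \emph{nested} if $U_I\subset F_I$, where $F_{\{j\}}=S_j$
and $F_I=U_{I'}\otimes U_{I''}$. Every element of $U_D\otimes V$ then has rank at most
$\dim U_I$ at node $I$. For $U\subset L^2(\mu_I)$, let $P_U$ be the orthogonal projection
of $X$ onto $U\otimes Y_I$. We abbreviate $P_I=P_{U_I}$ and $Q_I=P_{F_I}$. All these
projections commute, since any two of them act on disjoint variables or have nested
ranges. Finally, let
\[
\tau_I=\inf\{\|u-P_Uu\|:\ U\subset S_I,\ \dim U\le r_I\}.
\]
Taking for $U$ the range of $\Mc_I(a)$, $a\in\Tc_r$, shows that $\tau_I\le\sigma_r(u)$.

\subsection{Computational model}\label{sec:model}
A \emph{solve} is the evaluation of $u$ at one point $\xi$. Each of the following counts
as an \emph{operation}:
\begin{itemize}
\item a solve, an exact real arithmetic operation or comparison, or a uniform random
draw;
\item a sum, scalar multiple or inner product in $V$ or $W'$, or an application of some
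$A_i$;
\item the evaluation or integration of a product of at most four given functions of one
variable $\xi_j$, namely the $a_{ij}$, the $b_{ij}$ and a basis of $S_j$.
\end{itemize}
Symmetric eigendecompositions, and draws from univariate densities that are linear
combinations of such products, are assumed exact and of polynomial cost. For finite sets
$\Xi_j$, the univariate tasks reduce to finite sums.

A function is \emph{explicit} if it is available in tree format. Ranks add under sums,
multiply under pointwise products, and do not increase when variables are fixed or
integrated out. The marginals of an explicit nonnegative function are therefore
computable at polynomial cost. Drawing the variables one at a time gives exact samples
from the normalized function and from its conditional densities, as in \cite{FV}.

\subsection{Residuals with exponential ranks}
In the method of \cite{BNZ}, approximating the residual of $v$ with precision $\delta$
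is equivalent to finding $w$ with
\begin{equation}\label{eq:strong}
\|w-(u-v)\|\le\delta\|u-v\|.
\end{equation}
Up to its sign, $w$ is the Riesz representative in $X$ of the image of the approximate
residual under $A^*$. Its ranks are thus at most $R$ times those of the approximate
residual. The next example shows that \eqref{eq:strong} has to be given up.

\begin{example}\label{ex:rank}
Let $d\ge2$ and let $\mu$ be uniform on $\{0,1\}^d$. Choose a node $I$ with
$q=\min(\#I,d-\#I)\ge d/3$. In $V=W=\R^{q+1}$, consider
\[
u_0=1,\qquad u_i-(1-2x_iy_i)u_{i-1}=0\quad(1\le i\le q).
\]
One can take $R=q+1$ and $\kappa=2(q+1)$. The component
$u_i=(-1)^{x_1y_1+\dots+x_iy_i}$ has $2^i$ singular values equal to $2^{-i/2}$ at node
$I$. If $\rank\Mc_I(w)\le M$, then
\[
\|u-w\|^2\ge\sum_{i=0}^q(1-M2^{-i})_+\ge q+1-(\log_2M+3).
\]
Since $\|u\|^2=q+1$, condition \eqref{eq:strong} with $v=0$ and $\delta<1$ forces
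$M\ge2^{(1-\delta^2)d/3-3}$.
\end{example}

\section{Sampling of the error}\label{sec:sampling}

We use the median-of-means device of \cite{NY} in the following form.

\begin{lemma}\label{lem:median}
Let $Z$ be a random element of a Hilbert space with variance at most $s^2$, and let
$0<t\le1$ and $0<p\le1/2$. From $O(t^{-2}\log(1/p))$ independent copies, and without
knowing $s$, one can compute a point that lies within $ts$ of $\E Z$ with probability at
least $1-p$.
\end{lemma}

\begin{proof}
Form $\lceil8\log(1/p)\rceil$ averages of $\lceil36/t^2\rceil$ copies each. By
Chebyshev's inequality, each average is within $ts/3$ of $\E Z$ with probability at
least $3/4$. By Hoeffding's inequality, more than half of them have this property with
probability at least $1-p$. Return the average that is the center of the smallest ball
containing more than half of the averages. On the above event, this ball has radius at
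most $2ts/3$ and contains a point within $ts/3$ of $\E Z$.
\end{proof}

Let $\Phi=(\varphi_1,\dots,\varphi_m)$ be an orthonormal family in $L^2(\mu_I)$. For
$w\in X$, define
\[
C(w):Y_I\to\R^m,\quad\psi\mapsto(\langle w,\varphi_i\otimes\psi\rangle)_{i\le m},
\qquad G(w)=C(w)C(w)^*.
\]
Note that $\tr G(w)=|C(w)|^2\le\|w\|^2$. An orthonormal family
$\Psi=(\psi_1,\dots,\psi_s)$ in $Y_I$ is identified with an isometry $\R^s\to Y_I$.

For an explicit tensor $v$, we write throughout
\[
e=u-v,\qquad E=\|e\|,\qquad \rho=b-Av,\qquad
\|\rho\|^2=\int\|\rho(\xi)\|_{W'}^2\,d\mu .
\]
The function $\xi\mapsto\|\rho(\xi)\|_{W'}^2$ is explicit by \eqref{eq:sep}. In
particular, the case $E=0$ can be detected, and no estimation is then needed. By
\eqref{eq:stab}, $e$ and $\rho$ have the same zeros, and elsewhere
\begin{equation}\label{eq:h}
h(\xi):=\frac{\alpha^2\|e(\xi)\|_V^2}{\|\rho(\xi)\|_{W'}^2}\in[\kappa^{-2},1].
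\end{equation}
One solve gives $e(\xi)$ and $h(\xi)$. The point of the next lemma is that all variances
scale with the current error, whatever its size and its distribution over $\Xi$.

\begin{lemma}\label{lem:est}
Let $v$, $\Phi$ and $\Psi$ be explicit, with $E>0$. Random elements with the following
properties can be generated, with polynomially many operations per solve.
\begin{center}
\begin{tabular}{clll}
 & mean & variance at most & expected solves at most\\ \hline
{\rm(a)} & $E^2$ & $E^4$ & $\lceil\kappa^2\rceil$\\
{\rm(b)} & $P_{\operatorname{span}\Phi}\,e$, for $I=D$ & $E^2$ & $m$\\
{\rm(c)} & $C(e)\Psi$ & $E^2$ & $ms$\\
{\rm(d)} & $G(e)$ & $16E^4$ & $4\kappa^2+2m$
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
(a) Draw $\xi$ from the density $\|\rho(\xi)\|_{W'}^2/\|\rho\|^2$. The variable
$\alpha^{-2}\|\rho\|^2h(\xi)$ has mean $E^2$ and takes values in $[0,\kappa^2E^2]$. Its
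second moment is thus at most $\kappa^2E^4$. Average $\lceil\kappa^2\rceil$ copies.

(b) Let $q=|\Phi|^2/m$ and draw $\xi$ from $q$. The element
$\sum_i\varphi_i\otimes\varphi_i(\xi)e(\xi)/q(\xi)$ has the required mean, and its second
moment is at most $mE^2$. Average $m$ copies.

(c) Draw $x$ from $q$ and, independently, $y$ from $q'=\sum_l\|\psi_l(\cdot)\|_V^2/s$.
The matrix with entries
\[
\frac{\varphi_i(x)\langle e(x,y),\psi_l(y)\rangle_V}{q(x)q'(y)}
\]
has mean $C(e)\Psi$ and second moment at most $msE^2$. Average $ms$ copies.

(d) Define
\[
f(y)=\int\|e(x,y)\|_V^2\,d\mu_I,\quad g(y)=\int\|\rho(x,y)\|_{W'}^2\,d\mu_I,\quad
c_i(y)=\int\varphi_i(x)e(x,y)\,d\mu_I .
\]
Then $G(e)_{il}=\int\langle c_i,c_l\rangle_V\,d\mu_{D\setminus I}$, and
$\sum_i\|c_i(y)\|_V^2\le f(y)$ by Bessel's inequality. The function $g$ is explicit,
whereas $f$ is unknown. We proceed in three steps.

First, draw $\xi$ as in (a) and accept it with probability $h(\xi)$, repeating until
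acceptance. This takes at most $\kappa^2$ trials on average. The component $y$ of the
accepted point has density $f/E^2$.

Second, keep $y$ fixed. Draw $x$ from the density $\|\rho(x,y)\|_{W'}^2/g(y)$ and accept
it with probability $h(x,y)$. Let $n_y$ be the number of trials up to the first
acceptance. It is geometric with parameter $\alpha^2f(y)/g(y)\ge\kappa^{-2}$. Hence
$\omega=\alpha^2n_y/g(y)$ satisfies
\[
\E[\omega\mid y]=1/f(y),\qquad\E[\omega^2\mid y]\le2/f(y)^2 .
\]

Third, let $c'\in V^m$ be the average of $m$ copies of $(\varphi_i(x)e(x,y)/q(x))_i$,
with $x$ drawn from $q$. Given $y$, it has mean $(c_i(y))_i$ and variance at most $f(y)$,
hence second moment at most $2f(y)$. Let $c''$ be another such average, and let $Z_0$ be
given by (a), so that $\E Z_0^2\le2E^4$. Each step uses fresh random numbers. Set
\[
Z_{il}=Z_0\,\omega\,\langle c_i',c_l''\rangle_V .
\]
By conditional independence,
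\[
\E Z_{il}=E^2\int_{f>0}\frac{\langle c_i,c_l\rangle_V}{f}\,\frac{f}{E^2}\,
d\mu_{D\setminus I}=G(e)_{il},\qquad
\E[\,|Z|^2\mid y]\le2E^4\,\frac2{f^2}\,(2f)^2=16E^4 .
\]
The expected number of solves is at most $\lceil\kappa^2\rceil+2\kappa^2+2m$.
\end{proof}

\begin{remark}
By (a) and Lemma~\ref{lem:median}, $O(\kappa^2t^{-2}\log(1/p))$ solves determine
$\|u-v\|^2$ with relative precision $t$ and probability at least $1-p$, for any explicit
$v$. This is a two-sided error estimator whose sample size does not depend on $d$.
\end{remark}

\section{Quasi-optimal approximation at fixed ranks}\label{sec:svd}

\subsection{The algorithm}
Fix $0<\varepsilon\le1$, $0<p\le1/2$ and $k\ge1$, and let $t=\varepsilon/(26\nu)$. Each
estimate below is obtained from Lemmas~\ref{lem:median} and~\ref{lem:est} with fresh
random numbers and failure probability $p/(4dk)$. The required precisions are relative
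to $E$, so $E$ need not be known. Estimates of $G(e)$ are symmetrized, which does not
increase their error.

Starting from $u^0=0$, we pass from $v=u^j\in\Tc_r$ to $u^{j+1}$ as follows.
\begin{enumerate}
\item Visit the nodes $I\in T$, children before parents. At each node:
\begin{enumerate}
\item Take orthonormal bases $\Phi$ of $F_I$ and $\Psi$ of the range of $\Mc_I(v)^*$, and
compute $B_0=C(v)\Psi$. Write $B=C(e)\Psi$.
\item Compute estimates with
\begin{equation}\label{eq:acc}
|\widehat B-B|\le tE,\qquad|\widehat G_e-G(e)|\le tE^2/\sqrt{r_I}.
\end{equation}
\item Let $U_I\subset F_I$ correspond to the $r_I$ largest eigenvalues of
\[
\widehat G=B_0B_0^{T}+B_0\widehat B^{T}+\widehat BB_0^{T}+\widehat G_e .
\]
\end{enumerate}
\item Compute $w\in U_D\otimes V$ with $\|w-P_De\|\le tE$, and set
$u^{j+1}=P_Dv+w\in\Tc_r$.
\end{enumerate}
The family $\Psi$ has at most $r_I$ members. It is empty if $v=0$, in which case
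$\widehat G=\widehat G_e$.

\subsection{Convergence analysis}
The error in $\widehat G$ can be of order $t\|v\|E$, which is much larger than $E^2$.
Its effect on the selected subspace is nevertheless of order $tE^2$.

\begin{lemma}\label{lem:local}
If \eqref{eq:acc} holds and $t\le1/26$, then
\[
\|Q_Iu-P_Iu\|^2\le\ell_I+12tE^2,\qquad
\ell_I:=\min_{\rank Z\le r_I}|C(u)-Z|^2 .
\]
\end{lemma}

\begin{proof}
For an orthogonal projector $\Pi$ of rank $r_I$ on $\R^{m_I}$, let
\[
\ell(\Pi)=|(\Id-\Pi)C(u)|^2=\tr((\Id-\Pi)G(u)).
\]
Let $\widehat\Pi$ be the computed projector, so that
$\widehat\ell:=\ell(\widehat\Pi)=\|Q_Iu-P_Iu\|^2$. Let $\Pi_*$ minimize $\ell$. Then
$\ell(\Pi_*)=\ell_I$, and $\ell_I\le E^2$ because $C(v)$ has rank at most $r_I$.

Since $C(v)=B_0\Psi^*$, we have $G(u)=B_0B_0^T+B_0B^T+BB_0^T+G(e)$. Set
$\Delta=\widehat\Pi-\Pi_*$. Then $\tr(\Delta\widehat G)\ge0$ and
$|\Delta|\le\sqrt{2r_I}$. It follows that
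\[
\widehat\ell-\ell_I=-\tr(\Delta G(u))\le\tr\bigl(\Delta(\widehat G-G(u))\bigr)
\le2tE\,|\Delta B_0|+\sqrt2\,tE^2 .
\]
Both projectors nearly preserve $C(v)=C(u)-C(e)$, and therefore
\[
|\Delta B_0|=|\Delta C(v)|\le|(\Id-\widehat\Pi)C(v)|+|(\Id-\Pi_*)C(v)|
\le\widehat\ell^{1/2}+3E .
\]
Thus $\widehat\ell\le E^2+2tE(\widehat\ell^{1/2}+3E)+\sqrt2\,tE^2$, which gives
$\widehat\ell^{1/2}\le2E$ for $t\le1/26$. Substituting this bound yields
$\widehat\ell-\ell_I\le(10+\sqrt2)tE^2$.
\end{proof}

\begin{theorem}\label{th:svd}
Assume \eqref{eq:stab} and \eqref{eq:sep}. With probability at least $1-p$, the iterate
$u^k\in\Tc_r$ satisfies
\begin{equation}\label{eq:svd}
\|u-u^k\|^2\le(1+\varepsilon)\sum_{I\in T}\tau_I^2+2^{-k}\|u\|^2
\le(1+\varepsilon)(2d-1)\,\sigma_r(u)^2+2^{-k}\|u\|^2 .
\end{equation}
The expected number of solves is
\[
O\bigl(k\,d^2\varepsilon^{-2}(N+\kappa^2\bar r)\log(dk/p)\bigr),
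\]
with an absolute constant. The expected number of operations is at most $\kappa^2$ times
a polynomial in $d,n,R,\bar r,k,1/\varepsilon$ and $\log(1/p)$.
\end{theorem}

\begin{proof}
There are $k(2\nu+1)\le4dk$ estimates, and Lemma~\ref{lem:median} applies to each of them
conditionally on the past. We may therefore assume that they all succeed. Consider one
iteration. At every node,
\[
\|u-P_Iu\|^2=\|u-Q_Iu\|^2+\|Q_Iu-P_Iu\|^2 .
\]
At a leaf, $\|u-Q_Iu\|^2+\ell_I=\tau_I^2$. At an interior node, the choices $Z=C(P_Uu)$
with $\dim U\le r_I$ give $\ell_I\le\tau_I^2$. Moreover, $Q_I=P_{I'}P_{I''}$ is a product
of commuting orthogonal projections, so that
\[
\|u-Q_Iu\|^2\le\|u-P_{I'}u\|^2+\|u-P_{I''}u\|^2 .
\]
Lemma~\ref{lem:local} and induction on the tree give
$\|u-P_Du\|^2\le\sum_I\tau_I^2+12\nu tE^2$. Since $u^{j+1}$ lies in the range of $P_D$,
\[
\|u-u^{j+1}\|^2=\|u-P_Du\|^2+\|P_De-w\|^2\le\sum_I\tau_I^2+13\nu tE^2
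=\sum_I\tau_I^2+\frac\varepsilon2\|u-u^j\|^2 .
\]
Iterating and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ proves \eqref{eq:svd}.

At node $I$, the estimates \eqref{eq:acc} need $O(t^{-2}\log(dk/p))$ copies of estimator
(c) and $O(r_It^{-2}\log(dk/p))$ copies of estimator (d). On average, this amounts to
$O(r_I(m_I+\kappa^2)t^{-2}\log(dk/p))$ solves. Step~2 needs $O(r_Dt^{-2}\log(dk/p))$
solves. Summing over nodes and iterations gives the stated number. All iterates belong to
$\Tc_r$, so every explicit function that is sampled has polynomial ranks. This gives the
operation count.
\end{proof}

\paragraph{\it Comments}
The rate of convergence and the quasi-optimality constant do not depend on $\kappa$.
As long as $\kappa^2\le N/\bar r$, neither does the bound on the number of solves, which
is then linear in $N$ for fixed $d$. The additive term falls below
$\mathrm{tol}^2\|u\|^2$ after $\lceil2\log_2(1/\mathrm{tol})\rceil$ iterations.

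\section{An explicit form of the ideal residual norm}\label{sec:ideal}

\subsection{Weak approximation of the error}
We replace \eqref{eq:strong} by the requirement that $w$ and $e$ have nearly the same
inner products with low-rank tensors. This can always be met with polynomial ranks.
Spectral compressions of this kind appear, for quantum states and for explicitly given
tensors, in \cite{Bak,BM}. Here the compression is computed from the equation.

\begin{lemma}\label{lem:weak}
Let $v$ be explicit, $0<\delta\le1$ and $M=\lceil6\bar r/\delta^2\rceil$. One can compute
nested spaces of dimension at most $M$, and $w\in U_D\otimes V$, such that with
probability at least $1-p$,
\begin{equation}\label{eq:weak}
\|w-P_De\|\le\delta E,\qquad
|\langle e-P_De,a\rangle|\le\delta E\|a\|\quad\text{for all }a\in\Tc_{2r}.
\end{equation}
The expected number of solves is $O(dM^2(\kappa^2+n+M^2)\log(d/p))$.
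\end{lemma}

\begin{proof}
Order the nodes as $I_1,\dots,I_\nu$, children before parents. If $\dim F_I\le M$, take
$U_I=F_I$. Otherwise, use an orthonormal basis of $F_I$ to compute a symmetric
$\widehat G_e$ with $|\widehat G_e-G(e)|\le E^2/M$, and let $U_I$ correspond to its $M$
largest eigenvalues. Finally, obtain $w$ from estimator (b). Since
$\dim F_I\le\max(n,M^2)$, the cost follows from Lemmas~\ref{lem:median}
and~\ref{lem:est}.

Assume that all estimates succeed. Let $\lambda_{M+1}$ denote the $(M+1)$-th largest
eigenvalue. If a unit vector $\zeta$ is orthogonal to the selected eigenvectors, then
Weyl's inequality and $\tr G(e)\le E^2$ give
\[
\zeta^TG(e)\zeta\le\lambda_{M+1}(\widehat G_e)+\frac{E^2}M
\le\lambda_{M+1}(G(e))+\frac{2E^2}M\le\frac{3E^2}M .
\]
Hence $\Mc_I((Q_I-P_I)e)$ has operator norm at most $E\sqrt{3/M}$ at every node.

Let $L_0=\prod_jQ_{\{j\}}$ and $L_l=L_{l-1}P_{I_l}$. The differences
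$\Delta_l=L_{l-1}-L_l$ are mutually orthogonal projections with sum $L_0-P_D$. Fix
$I=I_l$. The factors of $L_{l-1}$ attached to nodes contained in $I$ multiply to $Q_I$.
The other factors are attached to nodes disjoint from $I$. Therefore $\Delta_l$ is the
product of $Q_I-P_I$ and an orthogonal projection acting on $Y_I$ alone. Consequently,
$\Mc_I(\Delta_le)$ has operator norm at most $E\sqrt{3/M}$, and $\Mc_I(\Delta_la)$ has
rank at most $2r_I$ for $a\in\Tc_{2r}$. Since $L_0a=a$, the duality of the operator and
nuclear norms gives
\[
|\langle e-P_De,a\rangle|\le\sum_l|\langle\Delta_le,\Delta_la\rangle|
\le E\sqrt{\frac3M}\sum_l\sqrt{2r_{I_l}}\,\|\Delta_la\|
\le E\sqrt{\frac{6\bar r}M}\,\|a\| .\qedhere
\]
\end{proof}

\subsection{A uniform estimate on the low-rank subset}
The part of $u$ that low-rank tensors cannot detect contributes almost the same amount
to the error of every candidate. It can thus be replaced by a constant, as is done for
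coresets of data matrices in \cite{FSS}.

\begin{theorem}\label{th:ideal}
Assume \eqref{eq:stab} and \eqref{eq:sep}, and let $0<\varepsilon<1$, $0<p\le1/2$ and
$k\ge1$. One can compute a number $c\ge0$ and an explicit tensor $z$, with ranks
$O(d^2\bar r/\varepsilon^2)$, such that with probability at least $1-p$ the functional
$J(a)=\|z-a\|^2+c$ satisfies
\begin{equation}\label{eq:ideal}
\bigl|J(a)-\|u-a\|^2\bigr|\le\varepsilon\|u-a\|^2+2^{-k}\|u\|^2
\qquad\text{for all }a\in\Tc_r,
\end{equation}
and moreover
\begin{equation}\label{eq:z}
(1-\varepsilon)\|u-z\|^2\le(1+\varepsilon)\sigma_r(u)^2+2^{-k}\|u\|^2 .
\end{equation}
The expected number of operations is at most $\kappa^2$ times a polynomial in
$d,n,R,\bar r,k,1/\varepsilon$ and $\log(1/p)$.
\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/(26\nu)$. We perform three steps, each with failure probability
$p/3$. Theorem~\ref{th:svd}, used with precision parameter $1$, gives $v\in\Tc_r$ with
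\begin{equation}\label{eq:E}
E^2\le2\nu\,\sigma_r(u)^2+2^{-k}\|u\|^2 .
\end{equation}
Lemma~\ref{lem:weak} gives $w$, and we set $z=v+w$. Estimator (a), applied to $z$, gives
$c$ with $|c-\|u-z\|^2|\le\delta\|u-z\|^2$. Replacing $c$ by its positive part preserves
this bound. The ranks and the cost are as stated.

Let $a\in\Tc_r$ and $s=\|u-a\|$. Since $u-z=e-w$ and $z-a=w+(v-a)$,
\[
s^2=\|u-z\|^2+\|z-a\|^2+2\langle e-w,w\rangle+2\langle e-w,v-a\rangle .
\]
Using \eqref{eq:weak}, $P_Dw=w$ and $v-a\in\Tc_{2r}$, we obtain
\begin{align*}
\|u-z\|^2&=\|e-P_De\|^2+\|P_De-w\|^2\le2E^2,\\
|\langle e-w,w\rangle|&=|\langle P_De-w,w\rangle|\le2\delta E^2,\\
|\langle e-w,v-a\rangle|&\le2\delta E\|v-a\|\le2\delta E(E+s).
\end{align*}
Together with \eqref{eq:E} and $\sigma_r(u)\le s$, this gives
\[
|J(a)-s^2|\le10\delta E^2+4\delta Es\le12\delta E^2+2\delta s^2
\le(24\nu+2)\delta s^2+12\delta\,2^{-k}\|u\|^2 ,
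\]
which implies \eqref{eq:ideal}. Finally, $(1-\delta)\|u-z\|^2\le c\le J(a)$ for every
$a\in\Tc_r$, and \eqref{eq:z} follows.
\end{proof}

\begin{corollary}\label{cor:transfer}
Assume \eqref{eq:ideal}. Let $\Sc$ be any subset of $\Tc_r$, and let $\tilde u\in\Sc$
satisfy $\|z-\tilde u\|\le\eta\inf_{a\in\Sc}\|z-a\|$ with $\eta\ge1$. Then
\[
(1-\varepsilon)\|u-\tilde u\|^2\le(1+\varepsilon)\eta^2\inf_{a\in\Sc}\|u-a\|^2
+(1+\eta^2)2^{-k}\|u\|^2 .
\]
\end{corollary}

\begin{proof}
Since $c\ge0$, we have $J(\tilde u)\le\eta^2J(a)$ for all $a\in\Sc$. Apply
\eqref{eq:ideal} to both sides.
\end{proof}

The subset $\Sc$ may be chosen after $z$ has been computed, and no further solve is
needed. It may consist of tensors with bounded canonical rank, or carry positivity or
sparsity constraints. We make no claim about the cost of approximating the known tensor
$z$ in such a subset.

\begin{remark}
An estimate of the form \eqref{eq:ideal} also holds for the norms
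$\|a\|_*^2=\langle\Omega a,a\rangle$, which are in general not induced norms. Here
$\Omega(\xi)$ is a self-adjoint operator on $V$, given in separated form, with
$\Id\le\Omega(\xi)\le\Lambda\,\Id$. Indeed, Lemmas~\ref{lem:est} and~\ref{lem:weak} use
only \eqref{eq:h} and point evaluations of $e$. They therefore apply to $\Omega e$, with
$\alpha/\Lambda$ and $\kappa\Lambda$ in place of $\alpha$ and $\kappa$. Take $v$ as in
\eqref{eq:E}, let $\delta=\varepsilon/(26\nu\Lambda)$, and let $w$ be the weak
approximation of $\Omega e$. Estimator (a), with
$\langle\Omega(\xi)e(\xi),e(\xi)\rangle_V$ in place of $\|e(\xi)\|_V^2$, gives $c$ within
$\delta\Lambda E^2$ of $\|e\|_*^2$. For $a\in\Tc_r$, the explicit quantity
$c+2\langle w,v-a\rangle+\|v-a\|_*^2$ then differs from $\|u-a\|_*^2$ by at most
\[
\delta\Lambda E^2+4\delta\Lambda E(E+\|u-a\|)\le\varepsilon\|u-a\|_*^2+2^{-k}\|u\|^2 .
\]
\end{remark}

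\section{Diagonally dominant problems}\label{sec:walk}

Sections~\ref{sec:svd} and~\ref{sec:ideal} use the equation only through
Lemma~\ref{lem:est}. We now obtain the same estimators for operators that couple
different values of $\xi$, using the random walks of von Neumann and Ulam \cite{FL}.

Let $\Xi$ be a finite grid with $\#\Xi_j=n_j$ and uniform measure. Let $V=\R$ and
$S_j=L^2(\mu_j)$. Consider $Au=b$, where $A=\Id-K$ and $b$ are sums of $R$ Kronecker
products. We assume that the nonzero entries of any row or column of $K$ can be listed
at polynomial cost. Let $\bar K$ be the matrix of their absolute values.

\begin{theorem}\label{th:walk}
Assume that all row and column sums of $\bar K$ are at most $1$, and that those of
$\bar K^\theta$ are at most $1/4$ for a known integer $\theta\ge1$. Then the bounds
\eqref{eq:svd}, \eqref{eq:ideal} and \eqref{eq:z} can be attained with the same ranks and
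probabilities, without any solve. The expected number of operations is polynomial in
$\theta,d,n,R,\bar r,k,1/\varepsilon$ and $\log(1/p)$.
\end{theorem}

\begin{proof}
Draw a length $l\ge0$ with probability $\pi_l=2^{-\lfloor l/\theta\rfloor}/(2\theta)$; its
mean is $O(\theta)$. Starting from $\xi$, make $l$ steps with transition matrix $\bar K$,
the walk being killed with the missing probability. Let $\xi'$ be its last position. Let
$\chi$ be the product of the signs of the traversed entries of $K$, divided by $\pi_l$,
with $\chi=0$ if the walk is killed. Then
\[
\E[\chi f(\xi')]=(A^{-1}f)(\xi),\qquad\E[\chi^2f(\xi')]=(\Gamma f)(\xi),\qquad
\Gamma=\sum_{l\ge0}\bar K^l/\pi_l .
\]
The row and column sums of $\Gamma$ are at most
$2\theta\sum_l2^{-\lfloor l/\theta\rfloor}=4\theta^2$. By Schur's test, $\|A\|\le2$, so
$\|\rho\|\le2E$. Set $C_0=16\theta^2$. The random value $\widehat e(\xi)=\chi\rho(\xi')$
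satisfies
\begin{equation}\label{eq:forward}
\E\,\widehat e(\xi)=e(\xi),\qquad\int\E\,\widehat e(\xi)^2\,d\mu\le C_0E^2 .
\end{equation}
Next, draw $\zeta$ from the density $\rho^2/\|\rho\|^2$, and run the walk for $K^T$ from
$\zeta$. Call its last position $\xi$, and let $\omega=\chi\|\rho\|^2/\rho(\zeta)$. For
every function $f$,
\begin{equation}\label{eq:backward}
\E[\omega f(\xi)]=\langle\rho,A^{-T}f\rangle=\langle e,f\rangle,\qquad
\E[\omega^2|f(\xi)|]\le\|\rho\|^2\int\Gamma^T|f|\,d\mu\le C_0E^2\int|f|\,d\mu .
\end{equation}

In estimators (b) and (c), replace $e$ by $\widehat e$. By \eqref{eq:forward}, the means
are unchanged and the bounds on the second moments are multiplied by $C_0$. For (a), use
$\omega\,\widehat e(\xi)$, with a new walk for $\widehat e$. Its mean is $E^2$ and its
second moment is at most $C_0^2E^4$. For (d), write $\xi=(x,y)$, draw $x'$ from
$q=|\Phi|^2/m$, and use
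\[
Z=\omega\,\widehat e(x',y)\,\Phi(x)\Phi(x')^T/q(x').
\]
Then $\E Z=G(e)$. With $F(y)=\int\E\,\widehat e(x',y)^2\,d\mu_I(x')$,
\eqref{eq:forward} and \eqref{eq:backward} give
\[
\E|Z|^2\le m\,\E\bigl[\omega^2|\Phi(x)|^2F(y)\bigr]\le m^2C_0^2E^4 .
\]
Averaging polynomially many copies restores the variance bounds of Lemma~\ref{lem:est}.
The proofs of Theorems~\ref{th:svd} and~\ref{th:ideal} now apply.
\end{proof}

\begin{example}
Consider $-\Delta u+c\cdot\nabla u+c_0u=f$ on $(0,1)^d$, with zero boundary values and
separated data. Assume that $c_0\ge0$ and that each $c_j$ is independent of the $j$-th
variable, as for a rigid rotation. Let $L$ be the centered finite difference matrix with
step $h=1/(n+1)$, and assume that $h|c_j|\le2$. Set $\lambda=2(2d/h^2+\max c_0)$ and
$K=\Id-L/\lambda$.

The advection part of $L$ is skew-symmetric. Both $K$ and $2K-\Id$ have nonnegative
entries, with row and column sums at most $1$. Hence $\|2K-\Id\|\le1$, that is,
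$\|Kv\|^2\le\langle Kv,v\rangle$. Since $\langle Lv,v\rangle\ge8d\|v\|^2$, we obtain
$\|K\|^2\le1-8d/\lambda$. The row and column sums of $K^\theta$ are thus at most
$n^{d/2}e^{-4d\theta/\lambda}$, and $\theta=\lceil\lambda\log(4n)/4\rceil$ is admissible.
The finite difference solution can therefore be approximated quasi-optimally in the
discrete $L^2$ norm, at a cost polynomial in $d$, $1/h$, $\max c_0$ and the other
parameters of Theorem~\ref{th:walk}.
\end{example}

\section{Lower bounds}\label{sec:lower}

In this section the data are rational and separated, $L$ is the length of the input, and
algorithms are randomized Turing machines that succeed with probability at least $2/3$.
The reductions are equally valid for machines with exact real arithmetic, provided that
the hypotheses are made for that model. We write $\sigma_1(u)$ for the distance from $u$
to the elementary tensors.

\subsection{Dependence on the condition number}
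We use the following consequence of the randomized strong exponential time hypothesis
\cite{IP}:
\begin{quote}
(S) For no $\gamma>0$ can satisfiability of formulas in conjunctive normal form, with $d$
variables and length $L$, be decided in randomized time $2^{(1-\gamma)d}L^{O(1)}$.
\end{quote}

\begin{theorem}\label{th:seth}
Assume {\rm(S)}, and let $0<\gamma<2$ and $C\in\mathbb N$. Consider parametric problems
with $V=W=\R$, the uniform measure on $\{0,1\}^d$, $b=1$ and $1\le A(\xi)\le\kappa$. No
algorithm with running time $O(\kappa^{2-\gamma}L^C)$ returns, for all such problems, an
explicit tensor $v$ of size $O(L^C)$ with
\[
\|u-v\|\le d^C\sigma_1(u)+2^{-d}\|u\| .
\]
\end{theorem}

\begin{proof}
Take a formula with $d\ge4$ variables. By the isolation lemma of Valiant and Vazirani
\cite{VV}, adding at most $d+1$ random parity constraints to a satisfiable formula leaves
exactly one solution $\xi^*$ with probability $\Omega(1/d)$. Let $F(\xi)$ be the number
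of clauses and parity constraints violated by $\xi$. The indicator of a violated clause
is a product of univariate functions. That of a violated parity constraint has the form
$\frac12(1\pm\prod_{j\in I}(1-2\xi_j))$. Hence
\[
A=1+HF,\qquad H=16\,d^C\,2^{\lceil d/2\rceil},
\]
has a separated representation of polynomial length, and we can take
$\kappa\le2^{d/2}L^{O(1)}$.

Suppose that the solution $\xi^*$ is unique, and let $a$ be its indicator, which is an
elementary tensor. We have $u(\xi^*)=1$ and $0<u\le1/H$ elsewhere. The error bound is
homogeneous, so we may use the Euclidean norm. Then $|u-a|\le1/(16d^C)$, and the output
of the algorithm satisfies
\[
|v-a|\le\tfrac1{16}+2^{1-d}+\tfrac1{16}\le\tfrac14 .
\]
Thus $v(\xi^*)^2\ge9/16$, while the other squares sum to at most $1/16$. Each bit
$\xi_j^*$ is the value at which the $j$-th marginal of $v^2$ is larger, and these
marginals are computable in polynomial time. We test the resulting assignment and repeat
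the whole procedure $O(d)$ times. This decides satisfiability in time
$2^{(1-\gamma/2)d}L^{O(1)}$, which contradicts (S).
\end{proof}

\subsection{General low-rank operators}
An exact minimizer of the Euclidean residual has quasi-optimality constant at most
$\kappa$. For a symmetric positive definite operator, an exact minimizer of the energy
has constant at most $\sqrt\kappa$. We show that, in the absence of further structure,
efficient algorithms cannot improve these exponents. The proof uses a clock register, as
does the hardness proof for matrix inversion in \cite{HHL}. Recall that
$\mathrm{BQP}=\mathrm{BPP}$ would imply a classical polynomial-time algorithm for
factoring integers.

\begin{theorem}\label{th:bqp}
Assume $\mathrm{BQP}\ne\mathrm{BPP}$, and let $0<\gamma<1/2$ and $C\in\mathbb N$. Consider
systems $Au=b$ in the Euclidean space $\R^{n_1}\otimes\dots\otimes\R^{n_d}$, where $A$
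and $b$ are sums of Kronecker products and a bound $\kappa$ on the condition number is
given. No algorithm with running time polynomial in $L$ and $\kappa$ returns, for all
such systems, an explicit tensor $v$, of whatever ranks, with
\begin{equation}\label{eq:bqp}
|u-v|\le L^C\kappa^{1-\gamma}\sigma_1(u)+\tfrac1{10}|u| .
\end{equation}
For symmetric positive definite systems, the same holds with $\kappa^{1/2-\gamma}$ in
place of $\kappa^{1-\gamma}$.
\end{theorem}

\begin{proof}
Fix a language in BQP and a word of length $s$. Let $\iota\in\{0,1\}$ indicate whether
the word belongs to the language. The language is decided by uniform circuits of
Hadamard and Toffoli gates \cite{Aha}. Amplify the success probability, copy the answer
to a new qubit and undo the computation \cite{BBBV}. In polynomial time, this gives
orthogonal gates $O_1,\dots,O_g$ on $q$ qubits and computational basis vectors $\psi_0$
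and $\omega_0\ne\omega_1$ such that
\[
|\psi_g-\omega_\iota|\le2^{-s},\qquad\psi_l=O_l\cdots O_1\psi_0 .
\]
The number of Hadamard gates is even. Accompanying each of them by a Hadamard gate on one
idle qubit makes all entries rational and does not change $\psi_g$. Each gate acts on at
most three qubits, so it is a sum of at most $64$ Kronecker products.

Let $H=s^J$, where the integer $J$ is chosen below. On
$\R^{g+2}\otimes(\R^2)^{\otimes q}$, consider the system
\[
u_0=\psi_0,\qquad u_l-O_lu_{l-1}=0\quad(1\le l\le g),\qquad H^{-1}u_{g+1}-u_g=0 .
\]
Its matrix is $(\Id-K)\operatorname{diag}(1,\dots,1,H^{-1})$, where $\|K\|\le1$ and
$K^{g+2}=0$. We may therefore take $\kappa=2H(g+2)$. The solution is
$u=(\psi_0,\dots,\psi_g,H\psi_g)$. For large $s$, the elementary tensor
$a=(0,\dots,0,H\omega_\iota)$ satisfies
\[
\sigma_1(u)^2\le|u-a|^2\le g+1+H^24^{-s}\le g+2 .
\]
Also for large $s$, both $L$ and $g$ are bounded by a power of $s$ that does not depend
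on $J$. Hence \eqref{eq:bqp} gives
\[
|v-a|\le(L^C\kappa^{1-\gamma}+2)\sqrt{g+2}+H/10\le s^{C'}H^{1-\gamma}+H/10,
\]
with $C'$ independent of $J$. Choose $J>C'/\gamma$. Then $|v-a|<H/2$ for large $s$, so
the entry of $v$ at $(g+1,\omega_1)$ exceeds $H/2$ if and only if $\iota=1$. Since
$\kappa$ is polynomial in $s$, the language belongs to BPP.

For the last assertion, apply the same argument to $A^TAu=A^Tb$. This system has the same
solution, separated data of polynomial length and condition number at most $\kappa^2$.
\end{proof}

\section{Conclusion}
For parametric problems with separated data, the objective of the ideal minimal residual
formulation can be reached at polynomial cost. The unknown solution can be replaced by an
explicit tensor for every approximation problem within $\Tc_r$, with an arbitrarily small
loss and without approximating the residual in norm. The condition number enters only the
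cost, through a factor $\kappa^2$ that cannot be improved under hypothesis (S). Some
structure of the operator beyond low rank is necessary, unless
$\mathrm{BQP}=\mathrm{BPP}$.

These are complexity results. The powers of $d$ and $1/\varepsilon$ in
Theorem~\ref{th:ideal} are large, and we have not tested the algorithms numerically.
Rounding errors, inexact solves and adaptive spatial discretizations remain to be
analyzed.

\end{document}
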